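# A Short Regret Analysis of Posted Pricing against Strategic Buyers

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the regret bounds of Mohri and Muñoz Medina (2015) for posted-price auctions with an ϵ-strategic buyer, both for a finite set of prices and for the interval $[0,1]$. The algorithm and its parameters are unchanged. The proof reads the selection rule as a cap on the revenue that each price may lose. It needs a single one-sided deviation inequality, for the best price alone, and never estimates how often a sub-optimal price is offered. For a finite set of prices, it also gives smaller constants.

## 1 Introduction

A publisher who repeatedly sells advertising space to the same advertiser can use past sales to choose future prices. An advertiser who knows this may turn down a profitable offer to obtain lower prices later. A pricing algorithm must therefore learn from answers that are sometimes false.

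Mohri and Muñoz Medina (2015) studied this problem for an *ϵ-strategic* buyer, who discounts the future and does not lie for a negligible gain. They proposed a robust version of the UCB algorithm, R-UCB$_L$, whose parameter $L$ bounds the number of lies. Over $T$ rounds, its regret is in $O(\log T+L)$ for a fixed finite set of prices. Their main theorem gives regret in $O(\sqrt{T\log T}+L(T/\log T)^{1/4})$ against the best price in $[0,1]$.

The usual analysis of such an algorithm shows that the empirical revenue of each sub-optimal price becomes accurate, deduces a bound on the number of times that price is offered, and converts the count into regret. We show that this detour can be avoided. The index of a price is computed from the revenue it actually earned, so a price with a high index cannot have lost much revenue. This is true whether or not its empirical mean is accurate, and whether or not the buyer lied. The best price serves only to keep the largest index high.

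Section 2 reviews related analyses and Section 3 describes the model. We treat a finite set of prices in Section 4 and the interval $[0,1]$ in Section 5. Beyond elementary probability and calculus, we use only Hoeffding's inequality.

## 2 Previous work

Kleinberg and Leighton (2003) obtained $O(\sqrt{T\log T})$ regret against truthful buyers by running UCB (Auer et al., 2002) on a uniform grid. The grid and the quadratic estimate (6) below are theirs. Amin et al. (2013) introduced the scenario with a discounting strategic buyer. The ϵ-strategic model, the algorithm, and the geometric-series bound on the number of lies are due to Mohri and Muñoz Medina (2015). Haghtalab et al. (2022) later obtained a better dependence on the discount factor with a different algorithm, based on delayed feedback.

The shortest existing route we know to bounds of this type combines the "clean event" analysis of UCB (Slivkins, 2019, Chapter 1; see also Krishnamurthy, 2025) with confidence intervals widened by the corruption budget, as in Lykouris et al. (2018). It then applies the grid analysis of Kleinberg and Leighton. This route needs a valid confidence interval at every price. In its short form it also uses $\log T$ in the index, whereas R-UCB$_L$ uses $\log t$.

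The closest argument to ours is the regret balancing analysis of Abbasi-Yadkori et al. (2020). For a different selection rule, they bound the realized regret of each base learner at its last use, assuming a guarantee for the best learner only. Their bounds are of order at least $\sqrt T$. We apply this idea to R-UCB$_L$, take expectations as in Wald's identity, and absorb the square-root term into the regret. That last step is the self-bounding technique used by Wei and Luo (2018) and Zimmert and Seldin (2021). Our contribution is to combine these ideas so that no concentration argument is needed for sub-optimal prices.

## 3 Setup

We use the model of Mohri and Muñoz Medina (2015).

### 3.1 Scenario

There are $T\ge2$ rounds. In round $t$, the seller chooses a price $p_t\in[0,1]$ based on earlier prices and answers. The buyer draws a private valuation $v_t\in[0,1]$ from a distribution $\mathcal D$, independently of $p_t$ and of the past. He then accepts ($a_t=1$) or rejects ($a_t=0$). He *lies* if $a_t\ne\mathbb 1_{v_t>p_t}$.

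Let $f(p)=p\,\mathcal D(v>p)$ be the expected revenue of price $p$ from a truthful buyer. The strategic regret relative to a set of prices $\mathcal P$ is

$$\mathrm{Reg}_T(\mathcal P)=T\max_{p\in\mathcal P}f(p)-\mathbb E\Big[\sum_{t=1}^T a_tp_t\Big].$$

### 3.2 ϵ-strategic Buyers

The buyer's surplus in round $t$ is $\gamma^{t-1}a_t(v_t-p_t)$, where $0<\gamma\le\gamma_0<1$. For some $t_0\ge0$ determined by the seller's algorithm, an *ϵ-strategic* buyer is truthful in two situations:

- in the rounds $t<t_0$;
- whenever no sequence of actions improves on the future surplus of truthful play by more than $\gamma^{t_0}\epsilon$.

In the other rounds he maximizes his expected total surplus, although our proofs allow him to act arbitrarily there. The seller uses the parameter

$$L=\left\lceil\frac{\log\frac1{\epsilon(1-\gamma_0)}}{\log\frac1{\gamma_0}}\right\rceil,\tag{1}$$

which is understood to be nonnegative.

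## 4 Regret Analysis

Let $\mathcal P\subset[0,1]$ be finite, let $p^*$ maximize $f$ over $\mathcal P$, and write $\mu^*=f(p^*)$ and $\Delta_p=\mu^*-f(p)$. The number of offers of $p$ before round $t$, and the regret realized on those offers, are

$$N_p(t)=\sum_{s<t}\mathbb 1_{p_s=p},\qquad R_p(t)=\sum_{s<t}\mathbb 1_{p_s=p}\,(\mu^*-a_sp).$$

We write $N_p=N_p(T+1)$ and $R_p=R_p(T+1)$, so that $\mathrm{Reg}_T(\mathcal P)=\sum_p\mathbb E[R_p]$. Let $\ell_p$ be the expected number of lies told at price $p$.

**Lemma 1.** *For every $p\in\mathcal P$, $\ \big|\mathbb E[R_p]-\Delta_p\mathbb E[N_p]\big|\le\ell_p$.*

*Proof.* Replacing each $a_s$ by $\mathbb 1_{v_s>p}$ changes $R_p$ by at most the number of lies at $p$. After this replacement, the $s$-th term has expectation $\Delta_p\Pr(p_s=p)$, since $v_s$ is independent of $p_s$. □

Let $\overline\mu_p(t)$ be the average revenue collected at price $p$ before round $t$. The algorithm R-UCB$_L$ offers a price maximizing the index

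$$\overline\mu_p(t)+\frac{Lp}{N_p(t)}+\sqrt{\frac{2\log t}{N_p(t)}},$$

where an untried price has index $+\infty$. Multiplying by $N_p(t)$ shows that the index of $p$ is at least $\mu^*$ if and only if

$$R_p(t)\le Lp+\sqrt{2N_p(t)\log t}.\tag{2}$$

For an untried price, both conditions hold. Call round $t$ *bad* if the offered price $p_t$ violates (2), and let $M$ be the number of bad rounds.

We use Hoeffding's (1963) inequality in the following form: if $X_1,\dots,X_n\in[0,1]$ are i.i.d. with mean $\mu$, then $\Pr(n\mu-\sum_iX_i>x)\le e^{-2x^2/n}$ for all $x\ge0$.

**Lemma 2.** *If the buyer lies at most $L$ times, then $\mathbb E[M]\le1$.*

*Proof.* The law of the game is unchanged if we draw in advance an independent i.i.d. sequence of valuations for each price, and use its next term whenever that price is offered. Let $w_1,w_2,\dots$ be the sequence for $p^*$. The variables $X_i=p^*\mathbb 1_{w_i>p^*}$ are i.i.d. with mean $\mu^*$.

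Suppose round $t$ is bad. Since $p_t$ has the largest index, $p^*$ also violates (2). The $n=N_{p^*}(t)$ earlier offers of $p^*$ earned at least $\sum_{i\le n}X_i-Lp^*$. Hence, for some $1\le n<t$,

$$n\mu^*-\sum_{i\le n}X_i>\sqrt{2n\log t}.$$

For each fixed $n$, this has probability at most $t^{-4}$. Thus $\mathbb E[M]\le\sum_{t\ge2}t^{-3}\le1$. □

**Proposition 1.** *If the buyer lies at most $L$ times, then for every $\delta\ge0$ the regret of R-UCB$_L$ satisfies*

$$\mathrm{Reg}_T(\mathcal P)\le L\Big(\frac32\sum_{p\in\mathcal P}p+1\Big)+\sum_{p\colon\Delta_p>\delta}\frac{7\log T}{\Delta_p}+T\delta.\tag{3}$$

*Proof.* Fix $p$ with $\Delta_p>\delta$, and apply (2) at the last round that offers $p$ and is not bad. From that round on, $p$ is offered at most $1+M$ times, and each offer adds at most $1$ to its regret. If there is no such round, then $R_p\le M$. In both cases,

$$R_p\le Lp+\sqrt{2N_p\log T}+1+M.\tag{4}$$

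By the AM-GM inequality, $\sqrt{2N_p\log T}\le\frac{\Delta_pN_p}3+\frac{3\log T}{2\Delta_p}$. Taking expectations and using Lemmas 1 and 2 gives

$$\mathbb E[R_p]\le Lp+\frac{\mathbb E[R_p]+\ell_p}{3}+\frac{3\log T}{2\Delta_p}+2.$$

Solving for $\mathbb E[R_p]$ and using $\log T/\Delta_p\ge\log2$, we obtain

$$\mathbb E[R_p]\le\frac32Lp+\frac{\ell_p}2+\frac{9\log T}{4\Delta_p}+3\le\frac32Lp+\ell_p+\frac{7\log T}{\Delta_p}.$$

For a price with $\Delta_p\le\delta$, Lemma 1 gives $\mathbb E[R_p]\le\delta\,\mathbb E[N_p]+\ell_p$. Summing over all prices proves (3), since $\sum_pN_p=T$ and $\sum_p\ell_p\le L$. □

It remains to check that an ϵ-strategic buyer meets the hypothesis.

**Proposition 2.** *With $L$ as in (1), an ϵ-strategic buyer lies at most $L$ times.*

*Proof.* Consider a round $t\ge t_0+L$. The truthful answer maximizes the surplus of that round. In each later round $s$, truthful play earns at least $0$ and any play earns at most $\gamma^{s-1}$. The gain from deviating is therefore at most

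$$\sum_{s>t}\gamma^{s-1}\le\frac{\gamma^t}{1-\gamma}\le\gamma^{t_0}\frac{\gamma_0^L}{1-\gamma_0}\le\gamma^{t_0}\epsilon.$$

So the buyer can lie only when $t_0\le t<t_0+L$. □

**Corollary 1.** *With $L$ as in (1), R-UCB$_L$ satisfies (3) against every ϵ-strategic buyer with $\gamma\le\gamma_0$.*

*Proof.* Combine Propositions 1 and 2. □

For comparison, Corollary 2 of Mohri and Muñoz Medina (2015) bounds the same regret by

$$L\Big(4\sum_{p\in\mathcal P}p+1\Big)+\sum_{p\colon\Delta_p>\delta}\Big(\frac{32\log T}{\Delta_p}+2\Delta_p\Big)+T\delta,$$

which follows from (3) term by term. Their proof splits the event that a sub-optimal price is chosen into four cases, introduces a threshold on its number of offers, and controls deviations and lies at both that price and $p^*$. Here the deterministic inequality (4) replaces the case split, the threshold, and the deviation bounds for sub-optimal prices. The clean event analysis also needs the last two.

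## 5 Continuous pricing strategy

To compete with every price in $[0,1]$, the seller runs R-UCB$_L$ on the grid $\mathcal P_K=\{i/K:1\le i\le K\}$. As in Mohri and Muñoz Medina (2015), $f$ is taken to be continuous, with a unique maximizer $q$ at which $f''(q)$ exists and is negative. Continuity is implicit in their statement and is invoked in the proof of their Proposition 3.

**Theorem 1.** *Let $K$ be $(T/\log T)^{1/4}$, rounded either up or down, and let $L$ be as in (1). Against any ϵ-strategic buyer with $\gamma\le\gamma_0<1$, the algorithm R-UCB$_L$ run on $\mathcal P_K$ satisfies*

$$\mathrm{Reg}_T([0,1])\le C\sqrt{T\log T}+L\left[\Big(\frac T{\log T}\Big)^{1/4}+1\right],\tag{5}$$

*where $C$ depends only on $\mathcal D$.*

This is their Theorem 1, with the factor $T$ restored in the benchmark $T\max_pf(p)$, as in their proof. The coefficient of $L$ is exactly the one they state.

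The proof, given in the appendix, is one application of Corollary 1. We take $\delta$ to be the bound on the discretization error. A single inequality then covers every gap larger than $\delta$, so there is no need to reorder the grid or to treat the prices nearest to $q$ separately.

## 6 Conclusion

Both guarantees for R-UCB$_L$ follow from one observation: an index of at least $\mu^*$ is a bound on realized regret. The analysis uses nothing about the buyer beyond his number of lies. It uses nothing about the algorithm except that it offers a price with index at least $\mu^*$ whenever one exists.

## References

Abbasi-Yadkori, Y., A. Pacchiano, and M. Phan (2020). Regret balancing for bandit and RL model selection. arXiv:2006.05491.

Amin, K., A. Rostamizadeh, and U. Syed (2013). Learning prices for repeated auctions with strategic buyers. In *Proceedings of NIPS 2013*, pp. 1169–1177.

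Auer, P., N. Cesa-Bianchi, and P. Fischer (2002). Finite-time analysis of the multiarmed bandit problem. *Machine Learning 47*(2-3), 235–256.

Haghtalab, N., T. Lykouris, S. Nietert, and A. Wei (2022). Learning in Stackelberg games with non-myopic agents. In *Proceedings of EC 2022*. arXiv:2208.09407.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association 58*(301), 13–30.

Kleinberg, R. D. and F. T. Leighton (2003). The value of knowing a demand curve: Bounds on regret for online posted-price auctions. In *Proceedings of FOCS 2003*, pp. 594–605.

Krishnamurthy, V. (2025). Why most optimism bandit algorithms have the same regret analysis: A simple unifying theorem. arXiv:2512.18409.

Lykouris, T., V. Mirrokni, and R. Paes Leme (2018). Stochastic bandits robust to adversarial corruptions. In *Proceedings of STOC 2018*. arXiv:1803.09353.

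Mohri, M. and A. Muñoz Medina (2015). Revenue optimization against strategic buyers. In *Proceedings of NIPS 2015*, pp. 2530–2538.

Slivkins, A. (2019). Introduction to multi-armed bandits. *Foundations and Trends in Machine Learning 12*(1-2). arXiv:1904.07272.

Wei, C.-Y. and H. Luo (2018). More adaptive algorithms for adversarial bandits. In *Proceedings of COLT 2018*.

Zimmert, J. and Y. Seldin (2021). Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *Journal of Machine Learning Research 22*(28), 1–49.

## A Proof of Theorem 1

Let $\kappa=(T/\log T)^{1/4}$, so that $T/\kappa^2=\kappa^2\log T=\sqrt{T\log T}$. If $\kappa<6$, the regret is at most $T\le36\sqrt{T\log T}$. Assume therefore that $\kappa\ge6$. Then $\kappa^2/2\le K^2\le2\kappa^2$ and

$$\frac32\sum_{p\in\mathcal P_K}p=\frac34(K+1)\le\frac34(\kappa+2)\le\kappa.$$

Since $f(0)=f(1)=0$, the unique maximizer $q$ is interior and $f'(q)=0$. The ratio $(f(q)-f(p))/(p-q)^2$, given the value $-f''(q)/2$ at $p=q$, is thus positive and continuous on $[0,1]$. Hence there are constants $0<c_1\le c_2$ such that

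$$c_1(p-q)^2\le f(q)-f(p)\le c_2(p-q)^2\qquad\text{for all }p\in[0,1].\tag{6}$$

Set $\delta=c_2/K^2$, and define $\mu^*$ and $\Delta_p$ relative to $\mathcal P_K$. Some grid point lies within $1/K$ of $q$, so $f(q)-\mu^*\le\delta$. If $p=i/K$ has $\Delta_p>\delta$, then

$$3\Delta_p\ge\Delta_p+2\delta\ge f(q)-f(p)+\delta\ge\frac{c_1}{K^2}\big((i-Kq)^2+1\big).$$

Summing over the integers $i$ on each side of $Kq$ gives

$$\sum_{p\colon\Delta_p>\delta}\frac1{\Delta_p}\le\frac{3K^2}{c_1}\cdot2\sum_{j\ge0}\frac1{j^2+1}\le\frac{18K^2}{c_1}.$$

By Corollary 1,

$$\mathrm{Reg}_T([0,1])\le T\delta+\mathrm{Reg}_T(\mathcal P_K)\le\frac{2c_2T}{K^2}+\frac{126K^2\log T}{c_1}+L(\kappa+1).$$

This proves (5) with $C=\max\{36,\ 4c_2+252/c_1\}$. □
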